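# Sliver-Free Triangulations of Manifolds with Polynomial Quality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M\subset\mathbb R^d$ be a closed smooth manifold of dimension $m$. We prove that every sufficiently dense sample of $M$ contains the vertices of a triangulation of $M$ in which every altitude of every simplex is $\Omega(m^{-11})$ times the longest edge length. The required density, relative to the reach, depends only on $m$. The previous quality guarantees for general manifolds are superexponentially small in $m$. As a consequence, every closed Riemannian $m$-manifold is bi-Lipschitz equivalent, with distortion $O(m^{12})$, to a complex of congruent regular simplices.

## 1 Introduction.

A sliver is a simplex whose volume is tiny compared with its edge lengths. Slivers spoil interpolation and tangent estimation, and they are the main obstacle to reconstructing a manifold from point samples. Cheng and Chiu [8] turned them into a test for dimension: an $m$-manifold can be triangulated without slivers, whereas every small $(m+1)$-simplex on it is nearly flat.

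They call a $j$-simplex with longest edge length $L$ a $\sigma$-sliver if its volume is at most $\sigma^jL^j/j!$. Sharpening a result of Cheng, Dey and Ramos [10], they show that $\sigma$-slivers can be avoided for $\sigma=2^{-O(m^2)}$. This guarantees altitudes of only $2^{-O(m^3)}L$. Their experiments, however, use values of $\sigma$ between $0.4$ and $0.7$. Later analyses of dimension estimators do without slivers [16, 17], but the geometric question remains. Must the quality of a triangulation deteriorate exponentially with the dimension?

Triangulations with some positive quality bound go back to Whitney [24]; see also Cheeger, Müller and Schrader [7]. Quantitative constructions assign weights to the points [4, 9, 10], perturb the points [3], or perturb an ambient grid [5]. Each perturbation has to avoid at least exponentially many bad configurations at once, and all the resulting bounds that we know of are superexponentially small in $m$. Polynomial quality is known in flat space, where Coxeter triangulations are available [11].

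We prove that polynomial quality can be achieved on every closed manifold. Given an $\varepsilon$-sample $P$ of $M$ with $\varepsilon\le\varepsilon_0(m)$, we construct a triangulation with vertices in $P$ whose longest edge is $O(m^{11})$ times its smallest altitude (Theorem 5.1). In particular, it has no $\sigma$-sliver for some $\sigma=\Omega(m^{-11})$. The ratio of inradius to diameter is $O(1/m)$ for every $m$-simplex, so the best value of this ratio that can be guaranteed on all $m$-manifolds is $m^{-\Theta(1)}$.

In comparison with [8, 10], our triangulation uses only a subset of $P$, and it need not be Delaunay. The result is an existence theorem: we bound neither $\varepsilon_0(m)$ nor a running time.

The proof has two parts. The geometric part adapts de Bruijn's multigrid method [6], which turns families of parallel hyperplanes into a tiling by parallelepipeds. The shape of a tile depends only on the edge vectors assigned to the families, and not on how close the hyperplanes come to a degenerate position. So the exponential losses of a perturbation argument affect $\varepsilon_0(m)$ but not the quality. The topological part finds edge vectors for which all tiles are well shaped. It splits each tangent space into orthogonal blocks of very simple types, using Becker's real analogue [2] of a theorem of Segal [22]. Because the blocks are orthogonal, their distortions do not multiply.

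## 2 Notation.

Throughout, $M\subset\mathbb R^d$ is a compact $C^\infty$ manifold without boundary, of dimension $m\ge2$. Its reach $\gamma(M)$ is its distance to its medial axis. A finite set $P\subset M$ is an *$\varepsilon$-sample* if every point of $M$ is within $\varepsilon\gamma(M)$ of $P$. An *altitude* of a simplex is the distance from a vertex to the affine hull of the other vertices.

We write $T_x$ for the linear tangent space at $x$, and $\Pi_x$ for the orthogonal projection onto it. We use the following standard facts [14, 20]. Within distance $r\le\gamma(M)/10$ of $x$, the manifold is a graph over $T_x$ with slope $O(r/\gamma(M))$, and $\|\Pi_x-\Pi_y\|=O(\|x-y\|/\gamma(M))$. If $u\perp T_x$ and $\|u\|<\gamma(M)$, then $x$ is the point of $M$ nearest to $x+u$.

Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $C_m$ depends only on $m$. For $m$ vectors in any Euclidean space, $|\det|$ is the $m$-volume of the parallelepiped they span. The next two lemmas are proved in the appendix.

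LEMMA 2.1. *For $0<s\le\gamma(M)/1000$, there are points $x_\beta\in M$ and a partition of unity $(\chi_\beta)$ on $M$ such that: (i) at most $m+1$ of the $\chi_\beta$ are nonzero at any point; (ii) $\chi_\beta$ is $(C_m/s)$-Lipschitz and vanishes outside the ball $B(x_\beta,2s)$; (iii) every ball of radius $8s$ contains at most $C_m$ of the $x_\beta$.*

LEMMA 2.2. *There is a Euclidean vector bundle $E\subset X\times\mathbb R^{N}$ of rank $m$ over a finite connected simplicial complex $X$ of dimension $m$, all depending only on $m$, with the following property. For every $M$ of reach $1$, there are a map $g:M\to X$ and linear isometries $I_x:T_x\to E_{g(x)}$ such that $g$ and $x\mapsto I_x\Pi_x$ have a modulus of continuity depending only on $m$.*

## 3 Frames.

Let $0<\eta<1/10$. An *$\eta$-frame* in an $m$-dimensional Euclidean space is a finite list of pairs of vectors $(v_a,\omega_a)$ with the following properties.

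- (F1) At most $m(m+1)$ of the $v_a$ are nonzero, $\sum_a\|v_a\|\le4m$, and $\|\omega_a\|\le1$ for all $a$.
- (F2) $\sum_a\langle\omega_a,x\rangle v_a=x$ for every vector $x$.
- (F3) Suppose that $S$ is a set of $m$ indices with $\|v_a\|\ge\eta$ for all $a\in S$ and $|\det(\omega_a)_{a\in S}|\ge\eta$. Then $(v_a)_{a\in S}$ and $(\omega_a)_{a\in S}$ are bases with the same orientation, and the matrix with columns $v_a/\|v_a\|$, $a\in S$, has least singular value at least $1/(100m)$.

The vector $\omega_a$ will be normal to a family of hyperplanes, and $v_a$ will be the dual edge vector. We ignore the order of the list and the pairs with $v_a=0$, and we identify $(v,\omega)$ with $(-v,-\omega)$. An *$\eta$-frame field* on a Euclidean vector bundle is a choice of an $\eta$-frame in every fiber that is given locally by finitely many continuous sections $(v_a,\omega_a)$.

THEOREM 3.1. *Every Euclidean vector bundle of rank $m$ over a finite connected simplicial complex of dimension at most $m$ has an $\eta$-frame field, for every $\eta\in(0,1/10)$.*

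The point is that the bound $1/(100m)$ does not depend on $\eta$. We prove Theorem 3.1 in Section 6.

## 4 Basic construction.

Let $c_0$ be a sufficiently small absolute constant, and set
$$h=\frac1{100m^3},\qquad \delta=\frac{c_0}{m^9},\qquad \rho=\frac{\delta}{10^4m^2},\qquad s=\frac{100m^2C_m}{\delta}.$$
Lemma 5.1 will fix a value $\eta\le\delta/(8m^2)$ depending only on $m$. Choose an $\eta$-frame field on the bundle of Lemma 2.2, and pull it back to the tangent spaces of $M$.

Rescale $M$ so that $\varepsilon\gamma(M)=\rho$, keeping the frame vectors unchanged. We write $o(1)$ for a quantity that tends to zero with $\varepsilon$ for fixed $m$, uniformly in $M$, $P$ and $d$. Over distances bounded in terms of $m$, the tangent spaces and the frame vectors change by $o(1)$, and $M$ stays within $o(1)$ of a tangent flat. All statements below assume that $\varepsilon$ is small enough in terms of $m$.

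TRIANGULATE$(M,P)$

1. Take $x_\beta$ and $\chi_\beta$ from Lemma 2.1. A *family* $i$ consists of an index $\beta$ and a pair $(v_i,\omega_i)$ of the frame at $x_\beta$ with $\|v_i\|\ge2\eta$, its sign fixed arbitrarily. Define
$$w_i(x)=\chi_\beta(x)v_i,\qquad \varphi_i(x)=\langle\omega_i,x-x_\beta\rangle+\theta_i,$$
where the offsets $\theta_i\in[0,1]$ are given by Lemma 5.1. The *walls* of family $i$ are the sets $\{x\in M:\varphi_i(x)=k\}$ for $k\in\mathbb Z$.

2. Call $x$ *heavy* if it lies on a wall of some family $i$ with $\|w_i(x)\|\ge h$. A *cluster* is a connected component of the set of points of $M$ that are not heavy. Choose a point $x_C$ in each cluster $C$.

3. For a point $y$ in a cluster $C$ and on no wall, define
$$\Phi_0(y)=x_C+\sum_{i:\ \|w_i(x_C)\|\ge\delta}\big(\lfloor\varphi_i(y)\rfloor-\varphi_i(x_C)\big)\,w_i(x_C).$$
Let $\Phi(y)$ be the point of $P$ nearest to $\Phi_0(y)$, with ties broken by a fixed order on $P$.

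4. A *crossing* is a point on $m$ walls. These walls cut a small neighborhood of the crossing into $2^m$ *orthants*, and $\Phi$ is constant on each. A *staircase* is a sequence of orthants $O_0,\dots,O_m$ that crosses each of the $m$ walls once, in the direction of increasing $\varphi_i$. Its *steps* are the vectors $\Phi(O_j)-\Phi(O_{j-1})$.

5. For each staircase with no zero step, output the simplex with vertices $\Phi(O_0),\dots,\Phi(O_m)$. Let $K$ consist of these simplices and their faces.

As a family fades out, its edges become short, and step 3 contracts them once they are shorter than $\delta$. This rounding displaces the vertices. Freezing the data on each cluster ensures that the displacement changes only along edges of length about $h$ or more, where it is harmless.

## 5 Analysis.

### 5.1 Technical results.

LEMMA 5.1. *If $\eta$ is small enough in terms of $m$, the offsets can be chosen so that the following hold.*

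- *(i) At every point of $M$, the functions $\varphi_i$ of the walls through that point have independent differentials on $M$.*
- *(ii) If $z$ is a crossing whose $m$ families all have $w_i(z)\ne0$, then their vectors $\omega_i$ satisfy $|\det(\omega_i)|\ge2\eta$.*

*Proof.* Choose the offsets independently and uniformly. By Sard's theorem, (i) holds with probability one.

Let $A_\beta$ be the event that (ii) fails at some $z$ with $\chi_\beta(z)\neq0$. Only families whose centers are within $4s$ of $x_\beta$ are involved, and there are at most $2m^2C_m$ of them. Fix $m$ of them with $|\det(\omega_i)|<2\eta$. There is a unit vector $(c_i)$ such that $\|\sum c_i\omega_i\|\le(2\eta)^{1/m}$.

If these families cause a failure at $z$, the integers $k_i=\varphi_i(z)$ satisfy $|k_i|\le2s+1$ and
$$\Big|\sum_i c_i\big(\varphi_i(x_\beta)-k_i\big)\Big|\le2s(2\eta)^{1/m}.$$
Some $|c_i|$ is at least $m^{-1/2}$, so for fixed $(k_i)$ this has probability at most $4s\sqrt m(2\eta)^{1/m}$. Hence
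$$\Pr(A_\beta)\le(2m^2C_m)^m(4s+3)^m\cdot4s\sqrt m\,(2\eta)^{1/m}.$$
The event $A_\beta$ is independent of the events with centers more than $8s$ away. For small $\eta$ we have $4C_m\Pr(A_\beta)\le1$. The Lovász local lemma [13] then shows that, with positive probability, no $A_\beta$ occurs. $\square$

By (F1), at most $m(m+1)^2\le3m^3$ of the vectors $w_i(x)$ are nonzero at any $x$, and $\sum_i\|w_i(x)\|\le4m$. The choice of $s$ gives
$$\|w_i(x)-w_i(y)\|\le\delta/4\qquad\text{whenever }\|x-y\|\le6m.\tag{5.1}$$
The pairs discarded in step 1 contribute at most $4m^2\eta\le\delta/2$ to the identity (F2). Therefore
$$\Big\|\sum_iw_i(x)\,\omega_i^{\mathsf T}-\Pi_x\Big\|\le\delta.\tag{5.2}$$

### 5.2 Clusters.

LEMMA 5.2. *Every cluster has diameter at most $5m$.*

*Proof.* Suppose that $x$ and $y$ are joined by a path in a cluster that stays in $B(x,6m)$. By (5.1), the path meets no wall of a family with $\|w_i(x)\|\ge2h$. So $|\langle\omega_i,y-x\rangle|<1$ for these families. Applying (5.2) to $y-x$ gives
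$$\|y-x\|\le4m+(3m^3\cdot2h+\delta)\|y-x\|+o(1).$$
Thus $\|y-x\|\le5m$. In particular, no path from $x$ within the cluster reaches the boundary of $B(x,6m)$. $\square$

LEMMA 5.3. *For every $y$ on no wall, $\|\Phi(y)-\Phi_0(y)\|\le2\rho$ and*
$$\Phi(y)=y+\sum_i\big(\lfloor\varphi_i(y)\rfloor-\varphi_i(y)\big)w_i(y)+O(m^4\delta).$$
*In particular, $\|\Phi(y)-y\|\le5m$.*

*Proof.* Let $x=x_C$. The vector $\Phi_0(y)-x$ is a bounded combination of vectors within $o(1)$ of $T_x$. So $\Phi_0(y)$ is within $o(1)$ of $M$, and hence within $2\rho$ of $P$.

In the definition of $\Phi_0(y)$, replace the truncated vectors $w_i(x)$ by the untruncated vectors $w_i(y)$. At most $6m^3$ vectors change, each by at most $2\delta$, and their coefficients are at most $5m+1$ in absolute value. The total change is $O(m^4\delta)$. Next substitute $\varphi_i(x)=\varphi_i(y)+\langle\omega_i,x-y\rangle$. By (5.2), $\sum_i\langle\omega_i,x-y\rangle w_i(y)=x-y+O(m\delta)$, which gives the formula. $\square$

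### 5.3 Simplex shape.

LEMMA 5.4. *Let $b$ be a nonzero step across a wall of family $i$ at a crossing $z$. Then $w_i(z)\neq0$, $\|b\|\ge\delta/2$, and*
$$\left\|\frac b{\|b\|}-\frac{v_i}{\|v_i\|}\right\|\le\frac1{400m^2}.$$

*Proof.* Suppose first that the two orthants lie in the same cluster $C$. If $\|w_i(x_C)\|<\delta$, they have the same value of $\Phi_0$, so $b=0$. Hence $\|w_i(x_C)\|\ge\delta$, and $w_i(z)\ne0$ by (5.1). Also $\|b-w_i(x_C)\|\le4\rho$. Since $w_i(x_C)$ is a positive multiple of $v_i$, the two directions differ by at most $8\rho/\delta\le1/(400m^2)$.

Suppose next that the orthants lie in different clusters. Their common facet then consists of heavy points, so $\|w_i(z)\|\ge h$. Letting $y$ tend to $z$ in both orthants in Lemma 5.3 gives $b=w_i(z)+O(m^4\delta)$. The relative error is $O(m^4\delta/h)=O(c_0m^{-2})$, which suffices for small $c_0$. $\square$

LEMMA 5.5. *Let a staircase at $z$ have nonzero steps $b_i$, indexed by their families. Then every altitude of its simplex is at least $\delta/(600m)$. For every $q\in M$ within $200m$ of $z$, the vectors $(\Pi_qb_i)$ and $(\Pi_q\omega_i)$ are bases of $T_q$ with the same orientation.*

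*Proof.* By Lemmas 5.4 and 5.1(ii), $|\det(\omega_i)|\ge2\eta$. Each pair $(v_i,\omega_i)$ is within $o(1)$ of a pair in the frame at $z$. The determinant bound forces these $m$ pairs to be distinct, and they satisfy the hypotheses of (F3).

By Lemma 5.4, the matrix with columns $b_i/\|b_i\|$ differs in norm from the matrix in (F3) by at most $\sqrt m/(400m^2)+o(1)$. The same is true after projecting onto $T_q$. So the least singular value stays at least $1/(200m)$ along the segment between the two matrices, which proves the claim about orientation.

The matrix $B$ with the steps as columns, in staircase order, has least singular value at least $\delta/(400m)$. Write a point of the simplex as $\Phi(O_0)+Bt$. Its barycentric coordinates are $1-t_1,\ t_1-t_2,\ \dots,\ t_m$, and their gradients have length at most $400\sqrt2\,m/\delta$. The altitudes are the reciprocals of these lengths. $\square$

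### 5.4 Theoretical guarantees.

We first show that the simplices fit together. The degree criterion used here is standard for triangulations of point configurations [12].

LEMMA 5.6. *Realize the abstract complex $K$ linearly in $\mathbb R^d$ and compose with the nearest point map to $M$. The resulting map $|K|\to M$ is a homeomorphism.*

*Proof.* By Lemma 5.3, every edge has length at most $10m$. So the simplices lie within $o(1)$ of $M$, and the map is defined and continuous. By compactness, it suffices to show that each $q\in M$ has exactly one preimage.

Let $\Delta$ be the $m$-skeleton of the abstract simplex with vertex set $P$. We interpolate $\Phi$ to a map $f:M\to|\Delta|$. Fix a small $\mu>0$. Given $y\in M$, consider the walls $\{\varphi_i=k_i\}$ with $|\varphi_i(y)-k_i|<\mu$, and put
$$t_i=\frac{\varphi_i(y)-k_i+\mu}{2\mu}\in(0,1).$$
By Lemma 5.1(i) and compactness, for small $\mu$ these walls are coordinate hyperplanes in a small chart around $y$. Let $O(t)$ be the adjacent orthant that lies on the positive side of exactly those walls with $t_i>t$. Define $f(y)$ to be the formal convex combination $\int_0^1\Phi(O(t))\,dt$.

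The map $f$ is continuous, and the vertices that carry $f(y)$ are within $6m$ of $y$. Around a crossing, the orderings of the $t_i$ divide a small cube into $m!$ pieces, one for each staircase. If the staircase has no zero step, $f$ maps its piece homeomorphically onto the corresponding simplex of $K$. The rest of $M$ is mapped into the $(m-1)$-skeleton of $\Delta$.

Translate so that $q=0$, and orient $T_q$. Let $\ell:|\Delta|\to T_q$ be the linear extension of $\Pi_q$. Let $U\subset M$ be the neighborhood of $q$ that projects onto the closed ball of radius $100m$ in $T_q$. Let $D\subset T_q$ be the ball of radius $50m$, and let $\Delta'$ be the subcomplex of simplices whose images under $\ell$ miss $D$. Then $f(\partial U)\subset|\Delta'|$, so $f_*[U]$ is represented by a simplicial $m$-cycle $c=\sum k_\tau\tau$ relative to $\Delta'$.

On the piece of a staircase, $\ell f$ equals a constant plus $\sum_i t_i\Pi_qb_i$. If no step is zero, this map preserves orientation by Lemma 5.5. Orient each $m$-simplex of $K$ outside $\Delta'$ by $\ell$. Computing local degrees shows that $k_\tau$ is the number of staircases in $U$ that output $\tau$. Call $\tau$ *local* if $k_\tau>0$. Every $m$-simplex of $K$ that comes within distance $1$ of $q$ is local.

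Since $\|\ell f-\Pi_q\|\le6m$ on $U$, the map $\ell f$ has degree one over $D$. So a generic point of $D$ lies in the image of exactly one local simplex. By closedness, the origin lies in the image of the relative interior of some face $\tau_0$ of a local simplex.

Let $c'$ be the part of $c$ consisting of the simplices that contain $\tau_0$. A facet containing $\tau_0$ has the same coefficient in $\partial c'$ as in $\partial c$, namely zero. The images of the other facets of these simplices miss the origin. So $\ell(c')$ covers a neighborhood of the origin with constant positive degree. As the total degree is one, every local simplex whose image contains the origin has $\tau_0$ as a face.

Thus exactly one point of the local simplices is mapped to the origin by $\ell$. These points are precisely the preimages of $q$ under the nearest point map. $\square$

THEOREM 5.1. *There is an absolute constant $C$, and for every $m\ge2$ a value $\varepsilon_0(m)>0$, such that the following holds. Let $M\subset\mathbb R^d$ be a closed smooth $m$-manifold, let $P$ be an $\varepsilon$-sample of $M$ with $\varepsilon\le\varepsilon_0(m)$, and put $r=\varepsilon\gamma(M)$. There is a simplicial complex $K$ in $\mathbb R^d$ with vertices in $P$ such that:*

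- *(i) The nearest point map $|K|\to M$ is a homeomorphism.*
- *(ii) Every edge has length at most $Cm^{12}r$, and every altitude of every simplex is at least $mr$.*
- *(iii) No simplex of $K$ is a $\sigma$-sliver for any $\sigma<1/(Cm^{11})$.*

*Proof.* Lemma 5.6 gives (i), and it shows that the linear realization of $K$ is injective. In our units $r=\rho$. Edges have length at most $10m=O(m^{12})\rho$. The altitudes of the $m$-simplices are at least $\delta/(600m)\ge m\rho$, and passing to a face does not decrease the smallest altitude. This proves (ii). The volume of a $j$-simplex is $1/j!$ times a product of $j$ altitudes of its faces, so (iii) follows. $\square$

COROLLARY 5.1. *Every closed Riemannian $m$-manifold is bi-Lipschitz homeomorphic, with distortion $O(m^{12})$, to a complex of arbitrarily small congruent regular simplices with its path metric.*

*Proof.* Embed the manifold isometrically [19] and apply Theorem 5.1. Each $m$-simplex makes an angle $o(1)$ with the nearby tangent spaces, so the nearest point map changes lengths in it by a factor $1+o(1)$. Consider the affine map from the standard simplex in $\mathbb R^{m+1}$ to a simplex with edges at most $L$ and altitudes at least $a$. Its linear part has norm at most $\sqrt{m+1}\,L$, and the inverse has norm at most $\sqrt{m+1}/a$. Finally, $L/a=O(m^{11})$. $\square$

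**Remark.** We have not optimized the exponent $11$. The value $\varepsilon_0(m)$ is not explicit because it depends on the modulus of continuity of the frame field in Theorem 3.1, which the following proof does not estimate.

## 6 Existence of frames.

Let $E$ be a Euclidean bundle of rank $m$ over a finite connected complex $X$ with $\dim X\le m$. We first realize $E$ inside a sum of planes and lines, as the orthogonal complement of some unit vectors. We then make the supports of these vectors disjoint, and read off the frames.

### 6.1 Splitting into planes.

Write $Q=\Omega^\infty\Sigma^\infty$, and let $G_n=\Sigma_n\wr O(2)$. The space $BG_n$ classifies $n$-sheeted coverings with a Euclidean plane bundle on the total space. We use two published results.

- (A) (Becker [2].) Give $BO$ the infinite loop structure of Whitney sum. Every map from a finite complex to $BO$ lifts, up to homotopy, through the infinite loop map $Q(BO(2))\to BO$ that extends the inclusion of $BO(2)$.
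- (B) (The Barratt–Priddy–Quillen–Segal theorem [23] and the group completion theorem [18, 21].) The group completion of $\coprod_nBG_n$ is $Q(BO(2)_+)$. Each of its components is equivalent to the plus construction $BG_\infty^+$ with respect to the commutator subgroup of the fundamental group.

Consider the following data.

- Subcomplexes $X_0$ and $X_1$ with union $X$.
- A finite covering $Y\to X_0$ and a Euclidean plane bundle $L$ over $Y$.
- A section $\xi$ of $L$.
- An orthonormal trivialization of $L$ over $X_0\cap X_1$ whose first vector is $\xi/\|\xi\|$.
- An integer $N>m$.

For $x\in X_0$, put $A_x=\mathbb R^N\oplus\bigoplus_{y}L_y$, where $y$ ranges over the points of $Y$ above $x$. For other $x$, put $A_x=\mathbb R^N$.

A *normal system* is a continuously varying collection of orthonormal vectors $\nu_j(x)\in A_x$. It has $N-m$ vectors defined over all of $X$, and over $X_0$ it has two more for each sheet $y$. Over $X_0\cap X_1$, these two are required to be the trivializing basis of $L_y$. The orthogonal complement of a normal system is then a bundle of rank $m$ over $X$. Homotopic normal systems have isometric complements.

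LEMMA 6.1. *After retriangulating $X$, the data can be chosen so that:*

- *(i) Some normal system has complement isometric to $E$.*
- *(ii) On each sheet above an open simplex $\tau$ of $X_0$, the section $\xi$ vanishes everywhere or nowhere. The number $z(\tau)$ of sheets on which it vanishes satisfies $2z(\tau)\le m-\dim\tau$.*

*Proof.* A finite family of planes $(L_y)$ determines two vector spaces, $F=\bigoplus_yL_y$ and $F'=\bigoplus_y\mathbb R^2$. Both assignments are symmetric monoidal, so they induce infinite loop maps $Q(BO(2)_+)\to\mathbb Z\times BO$. Their difference is the split projection onto $Q(BO(2))$ followed by the map in (A). By (A), (B) and compactness, there are $n\ge5$ and a map $X\to BG_n^+$ that pulls the class $[F]-[F']$ back to $[E]-m\in KO(X)$. This class on $BG_n^+$ is determined by its restriction to $BG_n$.

Let $H$ be a spine of the punctured Poincaré homology sphere. It is acyclic, and its fundamental group maps onto the alternating group $A_5\subset\Sigma_n\subset G_n$. The normal closure of $A_5$ in the signed permutation group $\pi_0(G_n)$ is the commutator subgroup. So the mapping cone of $H\to BG_n$ is a model of $BG_n^+$.

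Cover this mapping cone by two open sets: the complement of the apex, which retracts to $BG_n$, and the open cone. Subdivide $X$ so that each simplex maps into one of them. Let $X_0$ and $X_1$ be the subcomplexes of simplices mapped into the first and the second set, respectively. We obtain $Y$ and $L$ over $X_0$. Since $H\to BG_n$ factors through $B\Sigma_n$, the bundle $L$ is trivialized over $X_0\cap X_1$. This identifies $F$ with $F'$ there, and the resulting difference class in $KO(X,X_1)$ maps to $[E]-m$.

Next we choose $\xi$. After further subdivision, we may take $L$ to be a semialgebraic subbundle of a trivial bundle. To do so, approximate its projection matrix by a piecewise linear symmetric matrix, and take the span of the two leading eigenvectors. Let $\xi$ be the projection onto $L$ of a piecewise linear map with generic vertex values, chosen close to the first trivializing vector over $X_0\cap X_1$. A small homotopy of the trivialization makes that vector equal to $\xi/\|\xi\|$.

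At a fixed point, the vanishing of $\xi$ on $z$ given sheets imposes $2z$ independent linear conditions on the vertex values. For generic values, it therefore occurs on a semialgebraic set of dimension at most $m-2z$. A triangulation compatible with these sets and with the old simplices gives (ii).

Finally, let $N>m$. The Stiefel manifold of orthonormal $k$-tuples in $\mathbb R^{k+N}$ is $(N-1)$-connected. So the identification $F'=F$ over $X_0\cap X_1$ extends to an isometric embedding $F'\to\mathbb R^N\oplus F$ over $X_0$. Its complement, extended by $\mathbb R^N$ over $X_1$, is a bundle $W$ with $[W]-N=[E]-m$. Since $N>\dim X$, we have $W\cong E\oplus\mathbb R^{N-m}$. The standard bases of $F'$ and $\mathbb R^{N-m}$ form the required normal system. $\square$

### 6.2 Disjoint supports.

For $0\le c\le f$, let $V(c,f)$ be the space of $c$-tuples of unit vectors in $\mathbb R^f$ with pairwise disjoint supports. The next lemma is a signed version of the connectivity of deleted products of a simplex [1].

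LEMMA 6.2. *$V(c,f)$ is $(f-c-1)$-connected.*

*Proof.* The cases $c=0$ and $c=f$ are trivial. Otherwise, put $k=f-c$ and use induction on $f$. Let $V_{j,\pm}$ consist of the tuples in which only the $j$th vector may use the last coordinate, and only with the indicated sign. These sets cover $V(c,f)$, and any two of them meet in $V'=V(c,f-1)$, which is $(k-2)$-connected.

Moving the $j$th vector to $\pm e_f$ retracts $V_{j,\pm}$ onto $V(c-1,f-1)$, which is $(k-1)$-connected. So each pair $(V_{j,\pm},V')$ is $(k-1)$-connected. Up to homotopy, $V(c,f)$ is therefore obtained from $V_{1,+}$ by attaching cells of dimension at least $k$. $\square$

The *axes* of $A_x$ are the standard basis vectors of $\mathbb R^N$, together with two vectors for each sheet with $\xi(y)\neq0$. These are $\xi(y)/\|\xi(y)\|$ and a unit vector of $L_y$ orthogonal to it, defined up to sign. A normal system is *sparse* if, at every point, each $\nu_j$ is a combination of axes and no axis occurs in two of the $\nu_j$.

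LEMMA 6.3. *Every normal system is homotopic to a sparse one that is orthogonal to $L_y$ for all $y$ in an open neighborhood $Y'$ of the zero set of $\xi$.*

*Proof.* Process the simplices of $X_1$ by increasing dimension, moving only the $N-m$ global vectors within $\mathbb R^N$. Then process the remaining simplices by increasing dimension, moving all the vectors. Each homotopy is extended over the unprocessed simplices by the homotopy extension property.

Suppose that the system is sparse on $\partial\tau$. Let $c$ be the number of vectors being moved, and let $f$ be the number of axes available to them over the interior of $\tau$. Then $f-c=m$ if $\tau\subset X_1$, and $f-c=m-2z(\tau)$ otherwise. In both cases $f-c\ge\dim\tau$.

The coordinates along these axes define a map $\partial\tau\to V(c,f)$. It is continuous, because wherever an axis ceases to exist, all the vectors are orthogonal to its plane. By Lemma 6.2, the map extends over $\tau$. This gives a sparse system on $\tau$ with the same boundary values. It is continuous even where axes cease to exist, since their coefficients tend to zero there.

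The old and new systems differ by an element of the $(\dim\tau)$th homotopy group of the Stiefel manifold of orthonormal $c$-tuples in $\mathbb R^{c+m}$. This group is zero if $\dim\tau<m$. If $\dim\tau=m$, it is generated by the sphere on which one vector ranges over $S^m\subset\mathbb R^{m+1}$ while the others are the remaining coordinate vectors. In this case $f=c+m$, and that sphere lies in the connected space $V(c,f)$. So we can alter the sparse extension inside a small ball to make the difference zero. The two systems are then homotopic relative to $\partial\tau$.

When all simplices have been processed, replace each coordinate $t$ by $\operatorname{sign}(t)\max(|t|-\mu,0)$ for a small $\mu>0$, and renormalize. This preserves sparsity and the homotopy class, and it removes the components in $L_y$ near the zeros of $\xi$. $\square$

### 6.3 Proof of Theorem 3.1.

By Lemmas 6.1 and 6.3, we may take $E$ to be the complement of a normal system as in Lemma 6.3. Each fiber is an orthogonal sum of *blocks* of three types:

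- for each $j$, the hyperplane $\nu_j^\perp$ in the span of the axes used by $\nu_j$;
- the planes $L_y$ with $y\in Y'$;
- the lines spanned by the remaining axes.

We define the pairs $(v_a,\omega_a)$ block by block, with both vectors in the block. For a block of dimension $k$, there will be at most $(m+1)k$ nonzero vectors $v_a$, of total length at most $4k$. This gives (F1).

Properties (F2) and (F3) can also be checked in each block separately. Indeed, a nonzero determinant $|\det(\omega_a)_{a\in S}|$ is a product of block determinants, each at most $1$. So if it is at least $\eta$, every factor is at least $\eta$.

*Hyperplanes and lines.* Let $\nu_{ja}$ be the coordinate of $\nu_j$ along the axis $e_a$. Let $u_j$ be the vector whose coordinates are the numbers $\nu_{ja}/\eta$ truncated to $[-1,1]$. Then $\langle u_j,\nu_j\rangle\ge1$. For every axis outside the plane blocks, put
$$\omega_a=e_a-\sum_j\nu_{ja}\,\nu_j,\qquad v_a=e_a-\sum_j\frac{\nu_{ja}}{\langle u_j,\nu_j\rangle}\,u_j.$$
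These formulas remain continuous when supports change. An unused axis gives the pair $(e_a,e_a)$. An axis equal to $\pm\nu_j$ gives $(0,0)$, so the pairs coming from $L$ extend by zero over $X_1$.

Consider one vector $\nu=\nu_j$ with support $J$, where $2\le|J|\le m+1$, and write $u=u_j$. The vectors $v_a$ and $\omega_a$ for $a\in J$ lie in its block. For $x$ in the block,
$$\sum_{a\in J}\langle\omega_a,x\rangle v_a=\sum_{a\in J}x_av_a=x.$$
Since $\|u\|\le\sqrt{|J|}$, we have $\sum_{a\in J}\|v_a\|\le2|J|\le4(|J|-1)$ and $\|v_a\|\le1+\sqrt{m+1}$.

A basis of the block omits one index $t\in J$, and $|\det(\omega_a)_{a\ne t}|=|\nu_t|$. Suppose that $|\nu_t|\ge\eta$, so that $|u_t|=1$. The orientations agree because
$$\det\big(\langle\omega_a,v_b\rangle\big)_{a,b\neq t}=\frac{u_t\nu_t}{\langle u,\nu\rangle}>0.$$
If $x=\sum_{a\ne t}y_av_a$, then $y=x-(x_t/u_t)u$, so $\|y\|\le(1+\sqrt{m+1})\|x\|$. After normalizing the columns, the least singular value is at least $(1+\sqrt{m+1})^{-2}\ge1/(4m)$.

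*Planes.* Cover $Y$ by the set $\{\xi\ne0\}$, equipped with its two axes, and by finitely many open subsets of $Y'$, each equipped with an orthonormal basis of $L$. Since $\dim Y\le m$, there is a subordinate partition of unity with at most $m+1$ nonzero members at any point.

Let $\omega_a$ run over the vectors of these bases, and let $\lambda_a$ be the weight of the basis containing $\omega_a$. Then $\sum\lambda_a=2$ and $\sum\lambda_a\omega_a\omega_a^{\mathsf T}=I$. Let $\alpha_a$ be the angle of $\omega_a$ in any orthonormal coordinates on $L_y$.

Let $\psi$ be the odd $\pi$-periodic function that increases linearly from $0$ to $1$ on $[0,\eta]$ and decreases linearly to $0$ on $[\eta,\pi/2]$. Put $\kappa=1/(20(m+1))$ and
$$\Theta(\alpha)=\alpha+\kappa\sum_b\min(1,2\lambda_b/\eta)\,\psi(\alpha-\alpha_b).$$
At most $2(m+1)$ terms are nonzero, and $\psi'\ge-1$. Hence $\Theta$ is increasing and $|\Theta(\alpha)-\alpha|\le1/10$. Also $\Theta(\alpha+\pi)=\Theta(\alpha)+\pi$.

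Let $\hat\omega_a$ be the unit vector with angle $\Theta(\alpha_a)$. It does not depend on the coordinates, because $\psi$ is odd. The operator $R=\sum\lambda_a\hat\omega_a\omega_a^{\mathsf T}$ satisfies $\|R-I\|\le1/5$. Define
$$v_a=\lambda_aR^{-1}\hat\omega_a.$$
Then (F2) holds in the plane, and $\sum\|v_a\|\le4$. Outside a compact subset of $Y'$, only the two axes have positive weight. There $\psi(0)=\psi(\pi/2)=0$ gives the pairs $(e_a,e_a)$, so this definition joins continuously with the previous one.

Suppose that the indices $a$ and $b$ satisfy the hypotheses of (F3). After a sign change, $\alpha_a-\alpha_b\in[\eta,\pi-\eta]$. Also $\lambda_b\ge\eta/2$, so the term of index $b$ in $\Theta$ has full weight. Thus $\Theta$ increases by at least $\kappa$ on each of the intervals $[\alpha_b,\alpha_b+\eta]$ and $[\alpha_b+\pi-\eta,\alpha_b+\pi]$, and
$$\Theta(\alpha_a)-\Theta(\alpha_b)\in[\kappa,\pi-\kappa].$$
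Since $\det R>0$, the orientations agree. The matrix with columns $\hat\omega_a,\hat\omega_b$ has least singular value at least $\sqrt2\sin(\kappa/2)$. Applying $R^{-1}$ and normalizing the columns loses a factor of at most $3/2$, which leaves at least $1/(100m)$. This proves (F3). $\square$

## A Appendix

In this appendix, "bounded" means bounded in terms of $m$.

*Proof of Lemma 2.1.* Let $(x_\beta)$ be a maximal $s$-separated subset of $M$. Packing in a tangent space gives (iii). Normalize the functions $\max(2s-\|x-x_\beta\|,0)$ so that they sum to one. After scaling $s$ to $1$, they define a map with bounded Lipschitz constant from $M$ to a simplicial complex of bounded dimension.

We push this map into the $m$-skeleton by radial projections, as in [15]. Let $\tau$ be a simplex of top dimension $k>m$. The preimage of its interior lies in a ball of radius $2$ in $M$, which is covered by a bounded multiple of $t^{-m}$ balls of radius $t$, for each $t\le1$. Since $k>m$, the image misses a ball inside $\tau$ whose radius is bounded below.

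Project radially from the center of this ball to $\partial\tau$, and do so in all $k$-simplices at once. The Lipschitz constant grows by a bounded factor, and no barycentric coordinate that was zero becomes nonzero. After boundedly many rounds, the image lies in the $m$-skeleton. Its barycentric coordinates are the required functions $\chi_\beta$. $\square$

*Proof of Lemma 2.2.* Apply Lemma 2.1 with $s$ a small absolute constant. Color the points $x_\beta$ with a bounded number $k\ge2$ of colors, so that points within $4s$ of each other have different colors. Put $N=km$. Let $\iota_\beta$ map $T_{x_\beta}$ isometrically onto the summand of $\mathbb R^N=(\mathbb R^m)^k$ given by its color. Define
$$J_x=\sum_\beta\chi_\beta(x)\,\iota_\beta\Pi_{x_\beta}.$$
For $v\in T_x$, we have $\|J_xv\|^2\ge\|v\|^2/(2m+2)$. So $g_0(x)=J_x(T_x)$ defines a map with bounded Lipschitz constant into the Grassmannian of $m$-planes in $\mathbb R^N$.

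Fix a triangulation of this Grassmannian such that any two planes in a simplex make an angle less than $1/10$. Let $X$ be its $m$-skeleton, and let $E$ be the tautological bundle over $X$.

Apply Lemma 2.1 again, at a scale depending only on $m$, to obtain functions $\chi'_\beta$. Choose the scale so small that $g_0$ maps the support of each $\chi'_\beta$ into the open star of some vertex $p_\beta$. Then $g(x)=\sum_\beta\chi'_\beta(x)p_\beta$ lies in $X$, and in a common simplex with $g_0(x)$.

Compose $J_x|_{T_x}$ with the orthogonal projection onto the plane $g(x)$, and let $I_x$ be the isometric factor in the polar decomposition. The singular values of the composition are bounded above and below. So $g$ and $x\mapsto I_x\Pi_x$ have a modulus of continuity depending only on $m$. $\square$
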